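\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On harmonic solutions to complex parameter-dependent Lyapunov inequalities:\\ outer boundaries, conics, and a cubic test\\ for ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable 2D discrete Roesser model has, on the unit circle, a Lyapunov matrix $Q(\delta)+Q(\delta)^*$ in which $Q$ is a polynomial in the complex parameter $\delta$ alone. We ask which compact sets $K\subset\C$ can replace the circle. Such Lyapunov matrices exist for all polynomial matrices that are stable on $K$ if and only if $K$ equals its outer boundary. In particular, they need not exist on the closed disc, contrary to an earlier claim. When $K$ has no isolated points, their degree can be bounded in terms of the size and degree of the data if and only if $K$ lies on a conic other than a hyperbola or a pair of crossing lines whose angle is a rational multiple of $\pi$.

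The main step is a rigidity theorem: a plane set without isolated points lies on a conic as soon as some nonzero real weight turns every cubic into a harmonic polynomial on that set. This strengthens the recently proved planar Khavinson--Shapiro conjecture for polynomial solutions. Among bounded domains, the two Dirichlet data $|\delta|^2$ and $\delta|\delta|^2$ already characterize ellipses, and degree three is optimal.
\end{abstract}

\section{Motivation and introduction}

Consider the 2D discrete Roesser model
\begin{equation}\label{eq:roesser}
\begin{bmatrix}x_1(j_1+1,j_2)\\ x_2(j_1,j_2+1)\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}x_1(j_1,j_2)\\ x_2(j_1,j_2)\end{bmatrix},
\end{equation}
and put $M(\delta)=A_{11}+A_{12}(I-\delta A_{22})^{-1}\delta A_{21}$. We call $M$ \emph{stable on} a set $K$ if $M(\delta)$ is Schur stable for every $\delta\in K$. Structural stability of (\ref{eq:roesser}) means that $A_{22}$ is Schur stable and that $M$ is stable on the unit circle or, equivalently, on the closed unit disc. Stability on $K$ is certified by the parameter-dependent linear matrix inequalities (LMIs)
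\begin{equation}\label{eq:stein}
P(\delta)>0,\qquad M(\delta)^*P(\delta)M(\delta)<P(\delta)\qquad\forall\delta\in K,
\end{equation}
where $*$ denotes the conjugate transpose.

For compact $K$, Bliman's theorem \cite{bliman04} provides a solution that is polynomial in $\delta$ and $\bar\delta$. Relaxations based on the S-procedure call for an unknown that involves $\delta$ only. For this reason, Bachelier, Henrion, Yeganefar and Mehdi \cite{bhym} studied the form
\begin{equation}\label{eq:ansatz}
P(\delta)=Q(\delta)+Q(\delta)^*,\qquad Q(\delta)=\sum_{i=0}^{\nu}P_i\delta^i,\quad P_i\in\C^{n\times n}.
\end{equation}
We call a solution of (\ref{eq:stein}) of this form a \emph{harmonic Lyapunov matrix} of degree at most $\nu$. It is shown in \cite{bhym} that (\ref{eq:ansatz}) is not conservative on the unit circle (see also \cite{bliman02}), because the relation $\delta\bar\delta=1$ removes all mixed monomials. The same is asserted there for the closed disc. The removal of the conjugate on more general sets is described as largely open.

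Other sets do occur. If the shift in the second direction is replaced by a coupling with both neighbours, the parameter $ae^{{\bf i}\theta}+be^{-{\bf i}\theta}$ runs over an ellipse, and wider stencils give curves of higher degree. A fractional derivative gives two rays. In a network of identical systems, $\delta$ ranges over a region containing the spectrum of the interconnection matrix.

We therefore ask: \emph{on which sets is (\ref{eq:ansatz}) free of conservatism, and on which sets can its degree be chosen in advance?} The second property is what allows infeasibility at a single degree to prove instability. Bounds of this kind are known on the circle \cite{chesi} and for one real parameter \cite{zti}.

Two definitions are needed for the answer. For compact $K\subset\C$, let $\widehat K$ be the union of $K$ and the bounded components of $\C\setminus K$. The set $\partial\widehat K\subset K$ is the \emph{outer boundary} of $K$. A \emph{conic} is the zero set of a nonzero real polynomial of degree at most two in $\re\delta$ and $\im\delta$. We call it \emph{resonant} if it is a hyperbola or a pair of crossing lines whose asymptotic directions form an angle in $\pi\mathbb{Q}$. Thus lines, pairs of parallel lines, parabolas and ellipses (circles included) are non-resonant.

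We state the result for polynomial matrices $M$, which correspond to nilpotent $A_{22}$. The following two matrices are nilpotent for every $\delta$, so their multiples are stable on every set:
\begin{equation}\label{eq:N}
N_1(\delta)=\begin{bmatrix}\delta&\delta^2\\-1&-\delta\end{bmatrix},\qquad
N_3(\delta)=\begin{bmatrix}3\delta&\delta^2&0&0\\-3&\delta&2\delta^2&0\\0&-2&-\delta&3\delta^2\\0&0&-1&-3\delta\end{bmatrix}.
\end{equation}

\begin{theorem}\label{th:main}
Let $K\subset\C$ be nonempty and compact.
\begin{itemize}
\item[{\rm(a)}] Every polynomial matrix that is stable on $K$ has a harmonic Lyapunov matrix on $K$ if and only if $K=\partial\widehat K$. If $\delta_0\in K\setminus\partial\widehat K$, then $tN_1$ has none for $t\geq 2/\operatorname{dist}(\delta_0,\partial\widehat K)$.
\end{itemize}
Assume moreover that $K$ has no isolated points.
\begin{itemize}
\item[{\rm(b)}] The set $K$ is contained in a non-resonant conic if and only if, for all $n$ and $k$, there is $\nu$ such that every $n\times n$ polynomial matrix of degree at most $k$ that is stable on $K$ has a harmonic Lyapunov matrix of degree at most $\nu$ on $K$. In that case $\nu=2k(n^2-1)$ suffices.
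\item[{\rm(c)}] If $K$ is contained in no conic then, for each $\nu$ and all sufficiently large $t$, the matrix $tN_3$ has no harmonic Lyapunov matrix of degree at most $\nu$ on $K$.
\end{itemize}
\end{theorem}

Here are three consequences.
\begin{itemize}
\item On the closed disc, (\ref{eq:ansatz}) is conservative whatever the degree. Hence the disc version of \cite[Theorem~1]{bhym} is false. Its version on the circle is not affected.
\item On a Jordan curve, (\ref{eq:ansatz}) is never conservative, but the degree can be chosen in advance only if the curve is an ellipse. On the boundary of a rectangle, for instance, no degree suffices for all $4\times4$ quadratic matrices.
\item Let $K=\{\rho e^{\pm{\bf i}\alpha\pi/2}:0\leq\rho\leq1\}$, which is a finite frequency range for a derivative of order $\alpha\in(0,2)$. The degree can be chosen in advance exactly when $\alpha=1$ or $\alpha$ is irrational.
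\end{itemize}

The existence statements in Theorem~\ref{th:main} follow from classical results, and we do not try to optimize the bound in (b). The difficult part is (c), which is related to a problem in potential theory. Khavinson and Shapiro \cite{ks} conjectured that ellipsoids are the only bounded domains in which every Dirichlet problem with polynomial data has a polynomial solution. After partial results such as \cite{cs,render,kst}, the planar case was proved in 2026 by Shao and Zhan \cite{sz}; see also \cite{ellipses,fields}.

That theorem does not give (c), for two reasons. Its hypothesis involves data of all degrees, whereas a Lyapunov matrix has finitely many entries. Moreover, (\ref{eq:stein}) is unchanged when $P$ is multiplied by a positive scalar function, so the data are determined only up to an unknown weight. Theorem~\ref{th:cubic} below handles both points: data of degree three suffice, even with an arbitrary nonzero real weight. To our knowledge, this is new even for the weight $1$.

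Section~2 recalls the known results. Section~3 proves the weighted theorem. Section~4 deduces Theorem~\ref{th:main} and extends part (a) to several parameters.

\section{The classical results}

A \emph{harmonic polynomial} is a function $A(\delta)+B(\bar\delta)$, where $A$ and $B$ are complex polynomials. The matrices (\ref{eq:ansatz}) are exactly the Hermitian matrices whose entries are harmonic polynomials of degree at most $\nu$. Let $\cP_N$ be the space of complex polynomials in $(z,w)$ of total degree at most $N$. We evaluate them on the plane by setting $(z,w)=(\delta,\bar\delta)$. Note that $\dim\cP_3=10$.

\begin{theorem}\label{th:walsh}
{\em (Walsh--Lebesgue and Lavrentiev theorems \cite[Chapter II]{gamelin})}
Let $L\subset\C$ be compact with connected complement. Harmonic polynomials are uniformly dense in the continuous functions on $\partial L$. If $L$ has empty interior, polynomials in $\delta$ are uniformly dense in the continuous functions on $L$.
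\end{theorem}

The exact counterpart of this approximation property goes back to Fischer; see \cite[Lemma~3.1]{tik}. We recall the short argument.

\begin{lemma}\label{le:fischer}
On an infinite non-resonant conic, every element of $\cP_\nu$ agrees with a harmonic polynomial of degree at most $\nu$.
\end{lemma}

{\bf Proof.} A line is contained in a pair of parallel lines, so we may assume that the conic has a real squarefree equation $\psi=0$ of degree two. Suppose that $\psi$ divides a nonzero harmonic polynomial, which we may take real. The leading form of the latter is $\re(\alpha\delta^m)$. This is a product of $m$ real linear forms whose zero lines are distinct and meet at multiples of $\pi/m$. The leading form of $\psi$ is then a product of two of them, so the conic is resonant, a contradiction.

Hence the harmonic polynomials of degree at most $\nu$ inject into $\cP_\nu/\psi\cP_{\nu-2}$. Both spaces have dimension $2\nu+1$.~$\Box$

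\medskip
The converse for bounded domains is the recent result mentioned above. We state it for comparison and do not use it.

\begin{theorem}\label{th:sz}
{\em (Planar Khavinson--Shapiro theorem \cite{sz,ellipses,fields})}
Let $\Omega\subset\C$ be a bounded domain. If every polynomial in $\delta$ and $\bar\delta$ agrees on $\partial\Omega$ with a harmonic polynomial, then $\Omega$ is the interior of an ellipse.
\end{theorem}

\section{The weighted cubic case}

\begin{theorem}\label{th:cubic}
Let $E\subset\C$ be a nonempty set without isolated points, and let $\phi:E\to\R$ be not identically zero. If $\phi f$ agrees on $E$ with a harmonic polynomial for every $f\in\cP_3$, then $E$ is contained in a conic.
\end{theorem}

No bound is assumed on the degrees of these harmonic polynomials, and their holomorphic and antiholomorphic parts may cancel to high order at infinity. The proof consists in controlling this cancellation. The separated form $A(z)+B(w)$ is also the starting point of \cite{sz}, and a count of polynomial traces also concludes the argument of \cite{fields}. The fractional powers in Case~3 are modelled on approximate roots \cite{am}.

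\medskip
{\bf Proof.} Taking $f=1$ shows that $\phi$ is the restriction of a polynomial, which we also denote by $\phi$. Let $C$ be the Zariski closure in $\C^2$ of $\tilde E=\{(\delta,\bar\delta):\delta\in E\}$.

Choose a basis of $\cP_3$ whose elements are real on the plane. For $f$ in this basis, $\phi f$ is real on $E$, so it equals $A(\delta)+\overline{A(\delta)}$ there for some polynomial $A$. Extending by linearity, we obtain polynomials $A_f$ and $B_f$, linear in $f\in\cP_3$, such that
\begin{equation}\label{eq:sep}
\phi f=A_f(z)+B_f(w)\ \mbox{ on }C,\qquad \max_f\deg A_f=\max_f\deg B_f.
\end{equation}

If $C=\C^2$, the choice $f=zw$ gives $\phi=0$, which is excluded. No irreducible component of $C$ is a point, since $E$ has no isolated points. Each component therefore contains infinitely many points of $\tilde E$, and neither $z$ nor $w$ is constant on it. Thus $C$ is a curve with a squarefree equation $\psi=0$. It is enough to prove that $d=\deg\psi$ is at most two, because the real and imaginary parts of $\psi(\delta,\bar\delta)$ vanish on $E$.

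Assume that $d\geq3$. An \emph{end} of $C$ is a point of its compact normalization at which $z$ or $w$ has a pole. By Liouville's theorem, a polynomial that tends to zero at all the ends of a component vanishes on that component. The multiples of $\psi$ in $\cP_3$ form a space of dimension at most one. Hence
\begin{equation}\label{eq:count}
\dim\{f\in\cP_3:\ f\to0\mbox{ at every end of }C\}\leq1.
\end{equation}
We distinguish three cases according to the limits of $w/z$ at the ends.

\medskip
{\bf Case 1: $w/z$ tends to $0$ or $\infty$ at some end.}
The map $(z,w)\mapsto(\bar w,\bar z)$ preserves $C$, so both limits occur. Let $a$ be the common maximum in (\ref{eq:sep}). We have $a\geq1$, since otherwise $\phi$ and $z\phi$ would be constant on $C$, which forces $\phi=0$ there. Let $\alpha(f)$ and $\beta(f)$ be the coefficients of degree $a$ in $A_f$ and $B_f$. These are nonzero linear forms on $\cP_3$.

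At an end where $w/z\to0$, we have $\phi f/z^a\to\alpha(f)$, while $f/z^3$ tends to the coefficient of $z^3$ in $f$. Therefore $\alpha(f)$ is a fixed nonzero multiple of that coefficient, and $\phi/z^{a-3}$ has a finite nonzero limit. Symmetrically, $\beta(f)$ is a fixed nonzero multiple of the coefficient of $w^3$, and $\phi/w^{a-3}$ has a finite nonzero limit at each end where $z/w\to0$.

There is no end where $w/z\to c\notin\{0,\infty\}$. At such an end, $\phi f/z^a$ would tend to $\alpha(f)+c^a\beta(f)$. This limit is nonzero for $f=z^3$ and zero for $f=z^2w$, which is incompatible with $c\neq0$.

Consequently $|\phi|\asymp R^{a-3}$ at every end, where $R=\max(|z|,|w|)$. Require the coefficients of degrees $a-3,\dots,a$ to vanish in both $A_f$ and $B_f$. These are at most eight linear conditions on $f$. They give $\phi f=O(R^{a-4})$, hence $f\to0$ at every end. This contradicts (\ref{eq:count}).

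\medskip
{\bf Notation for the other cases.}
From now on, $w/z$ has a finite nonzero limit at every end. The coefficient of $w^d$ in $\psi$ is then nonzero. The roots of $\psi(z,\cdot)$ are $d$ distinct Puiseux series in decreasing powers of $z$,
\[
w_i=c_iz+\mbox{lower powers},\qquad c_i\neq0,\quad i=1,\dots,d,
\]
and they describe all the ends. The degree of a series is its largest exponent, with $\deg0=-\infty$. For a polynomial $f$, write $f_i=f(z,w_i)$. The monodromy $z^e\mapsto\exp(2\pi{\bf i}e)z^e$ permutes the $w_i$, and it preserves degrees and the coefficients $c_i$.

\medskip
{\bf Case 2: two of the $c_i$ coincide.}
Move the constant term of $B_f$ into $A_f$, so that $B_f(0)=0$. For $i\neq j$, put
\[
\kappa_{ij}=1-\deg(w_i-w_j),\qquad
\Lambda_{ij}(f)=\phi_if_i-\phi_jf_j=B_f(w_i)-B_f(w_j).
\]
If $B_f$ has leading term $\beta w^m$, then $\Lambda_{ij}(f)/(w_i-w_j)$ has degree at most $m-1$, and its coefficient of $z^{m-1}$ is $\beta\sum_{l=0}^{m-1}c_i^lc_j^{m-1-l}$. Thus
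\begin{equation}\label{eq:diff}
\deg\Lambda_{ij}(f)\leq m-\kappa_{ij},\quad\mbox{with equality unless $c_i\neq c_j$ and $c_i^m=c_j^m$.}
\end{equation}

Let $a_N=\max\{\deg B_f:f\in\cP_N\}$ for $N=2,3$. We have $a_2\geq1$. Otherwise $\Lambda_{ij}(1)=\Lambda_{ij}(w)=0$ for all pairs, so all the $\phi_i$ would vanish. We claim that
\begin{equation}\label{eq:step}
a_3=a_2+1.
\end{equation}
Take a pair with $c_i=c_j$. By (\ref{eq:diff}), the maximum of $\deg\Lambda_{ij}$ over $\cP_N$ is $a_N-\kappa_{ij}$. Now $\cP_3=\cP_2+z\cP_2+\C w^3$, and
\[
\Lambda_{ij}(zf)=z\Lambda_{ij}(f),\qquad
\Lambda_{ij}(w^3)=(w_i+w_j)\Lambda_{ij}(w^2)-\frac{w_iw_j}{z}\Lambda_{ij}(zw).
\]
So this maximum increases by exactly one from $N=2$ to $N=3$, which proves (\ref{eq:step}).

Put $a=a_3$ and $s_i=\deg\phi_i$, and consider any pair $i\neq j$. The exception in (\ref{eq:diff}) cannot occur for both $m=a$ and $m=a-1$. Hence equality holds in (\ref{eq:diff}) either for some $f\in\cP_3$ with $\deg B_f=a$, or for some $f\in\cP_2$ with $\deg B_f=a-1$. In both situations,
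\[
a-\kappa_{ij}\leq3+\max(s_i,s_j).
\]
Number the roots so that $s_1$ is minimal. Then $s_i\geq a-3-\kappa_{1i}$ for $i\geq2$, and in particular these $s_i$ are finite.

Let $V\subset\cP_3$ be defined by the vanishing of the coefficients of degrees $a-3,\dots,a$ in $B_f$. Then $\dim V\geq6$, and (\ref{eq:diff}) gives
\begin{equation}\label{eq:V}
\deg(\phi_if_i-\phi_1f_1)\leq a-4-\kappa_{1i}<s_i\qquad(f\in V,\ i\geq2).
\end{equation}

Suppose first that $\phi_1=0$. Then $\phi$ vanishes on the component of $C$ carrying $w_1$. This component carries no other root, so it is a line. By (\ref{eq:V}), every $f\in V$ satisfies $\deg f_i<0$ for $i\geq2$, and so vanishes on the remaining components. Their union has degree $d-1\geq2$. This forces $\dim V\leq3$, a contradiction.

Suppose now that $\phi_1\neq0$, and let $f\in V$. We claim that every non-integer exponent of $\phi_1f_1$ is smaller than $s_1$. If the monodromy fixes $w_1$, there is no such exponent. If it sends $w_1$ to $w_i$ with $i\neq1$, then $s_i=s_1$, and the largest non-integer exponent is $\deg(\phi_if_i-\phi_1f_1)$, so (\ref{eq:V}) applies.

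We have $\deg(\phi_1f_1)\leq s_1+3$, and the interval $[s_1,s_1+3]$ contains at most four integers. Require the corresponding coefficients of $\phi_1f_1$ to vanish. This leaves a subspace of $V$ of dimension at least two on which $\deg(\phi_1f_1)<s_1$. By (\ref{eq:V}) and the minimality of $s_1$, its elements satisfy $\deg f_i<0$ for all $i$. This contradicts (\ref{eq:count}).

\medskip
{\bf Case 3: the $c_i$ are distinct.}
The monodromy now fixes every $w_i$, so all exponents are integers. Write $c^m=(c_1^m,\dots,c_d^m)$ and ${\bf1}=c^0$. The integers $m$ with $c^m\in\C{\bf1}$ form a group $\ell\Z$, where $\ell\geq0$. If $\ell>0$, the numbers $c_i/c_1$ are distinct $\ell$th roots of unity. Hence $\ell=0$ or $\ell\geq d\geq3$.

For formal Laurent series $A$ and $B$ in decreasing powers, consider the vector $(A(z)+B(w_i))_{i=1}^d$. If it is nonzero, it has a leading term $\eta z^m$ with $\eta\in\C^d\setminus\{0\}$. Call this leading term, and the integer $m$, \emph{exceptional} if $\eta\notin\operatorname{span}({\bf1},c^m)$. We claim that
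\begin{equation}\label{eq:gap}
\mbox{distinct exceptional integers differ by at least three.}
\end{equation}

Given an exceptional term $\eta z^m$, choose a pair $(A,B)$ producing it for which $b=\max(\deg A,\deg B)$ is minimal. This is possible because $b\geq m$. In fact $b>m$, since $b=m$ would give $\eta\in\operatorname{span}({\bf1},c^m)$. The coefficients $\alpha,\beta$ of degree $b$ in $A,B$ therefore satisfy $\alpha+\beta c_i^b=0$ for all $i$. So both are nonzero and $b\in\ell\Z$. Also $b\neq0$, since otherwise we could subtract the opposite constants $\alpha$ and $\beta$ and lower $b$.

Take a second exceptional term, with corresponding data $\tilde m,\tilde A,\tilde B,\tilde b,\tilde\alpha,\tilde\beta$, and suppose that $\tilde b-\tilde m>b-m$. Write $\tilde A=\tilde\alpha z^{\tilde b}u(z)$ and $\tilde B=\tilde\beta w^{\tilde b}v(w)$, where $u$ and $v$ have leading term $1$. Using the binomial series, define
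\[
A_0=\alpha z^b\,u(z)^{b/\tilde b},\qquad B_0=\beta w^b\,v(w)^{b/\tilde b}.
\]
Since $-\beta c_i^b/\alpha=-\tilde\beta c_i^{\tilde b}/\tilde\alpha=1$, we have for every $i$
\[
-\frac{B_0(w_i)}{A_0(z)}
=\Big(\frac{w_i}{c_iz}\Big)^{b}\Big(\frac{v(w_i)}{u(z)}\Big)^{b/\tilde b}
=\Big(-\frac{\tilde B(w_i)}{\tilde A(z)}\Big)^{b/\tilde b}
=1+O(z^{\tilde m-\tilde b}).
\]
Hence $\deg(A_0(z)+B_0(w_i))\leq b+\tilde m-\tilde b<m$. The pair $(A-A_0,B-B_0)$ still produces the leading term $\eta z^m$, and both its members have degree less than $b$. This contradicts minimality. By symmetry, $\tilde b-\tilde m=b-m$. Thus $m-\tilde m\in\ell\Z$, which proves (\ref{eq:gap}).

Now let $\eta z^s$ be the leading term of $(\phi_i)_i$, and let $T=\{i:\eta_i\neq0\}$. Apply (\ref{eq:sep}) to $f=z^{k-l}w^l$, where $0\leq l\leq k\leq3$. It shows that
\begin{equation}\label{eq:lead}
(\eta_ic_i^l)_i\in\operatorname{span}({\bf1},c^{s+k})\quad\mbox{whenever $s+k$ is not exceptional.}
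\end{equation}
By (\ref{eq:gap}), this applies to $k=2$ or to $k=3$. By Vandermonde's determinant, the vectors with $l=0,1,2$ span a space of dimension $\min(3,|T|)$. So $|T|\leq2$. If $|T|=2$, they would span the whole right-hand side of (\ref{eq:lead}). Then ${\bf1}$ would be supported on $T$, although $d\geq3$. Hence $|T|=1$, say $T=\{1\}$.

By (\ref{eq:gap}) again, the set $\{s,\dots,s+3\}$ contains two consecutive integers $m$ and $m+1$ that are not exceptional. Apply (\ref{eq:lead}) to each of them with $l=0$. Since $\eta_1\neq0$ and $\eta_2=\eta_3=0$, we get $c_2^m=c_3^m$ and $c_2^{m+1}=c_3^{m+1}$. Thus $c_2=c_3$, a contradiction.~$\Box$

\medskip
Two comments are in order. First, $\cP_3$ cannot be replaced by $\cP_2$, even for $\phi=1$. With $\omega=e^{2\pi{\bf i}/3}$, the classical identity
\[
\prod_{j=0}^2\big(1-\re(\omega^j\delta)\big)=1-\tfrac34|\delta|^2-\tfrac14\re(\delta^3)
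\]
shows that every element of $\cP_2$ agrees with a harmonic polynomial on the sides of an equilateral triangle.

Second, a weight cannot in general be divided out. On the torus $|\delta_1|=|\delta_2|=1$, the weight $\re(\delta_1^3\delta_2^3)$ turns every cubic into the sum of a holomorphic and an antiholomorphic polynomial, although $\delta_1\bar\delta_2$ is not such a sum.

For $\phi=1$, we obtain the following finite form of Theorem~\ref{th:sz}. Finite lists of data were used earlier in \cite{beks} to characterize discs through rational solutions.

\begin{corollary}\label{cor:two}
Let $\Omega\subset\C$ be a bounded domain. If $|\delta|^2$ and $\delta|\delta|^2$ agree on $\partial\Omega$ with harmonic polynomials, then $\Omega$ is the interior of an ellipse.
\end{corollary}

{\bf Proof.} Modulo harmonic polynomials, $\cP_3$ is spanned by $|\delta|^2$, $\delta|\delta|^2$ and $\bar\delta|\delta|^2$. So every element of $\cP_3$ agrees on $\partial\Omega$ with a harmonic polynomial.

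Let $U$ be the unbounded component of $\C\setminus\overline\Omega$, and let $E=\partial U\subset\partial\Omega$. An isolated point of $E$ would have a punctured neighbourhood in $U$, which is impossible for a point of $\overline\Omega$. By Theorem~\ref{th:cubic}, $E$ lies on a conic. The set $E$ is compact and separates $\Omega$ from $U$. It is therefore a whole ellipse $\{\psi=0\}$, with $\psi\in\cP_2$, and $\Omega$ lies inside it.

Finally, $\psi$ agrees on $\partial\Omega$ with a harmonic polynomial. That polynomial vanishes on $E$, hence identically. Thus $\partial\Omega=E$.~$\Box$

\section{Lyapunov matrices of Roesser models}

\subsection{2D models}

To connect (\ref{eq:stein}) with Theorem~\ref{th:cubic}, identify $\C^{r+1}$ with the polynomials $p(X)$ of degree at most $r$, in the basis $1,X,\dots,X^r$. Define
\[
N_r(\delta)p=(X-\delta)^2\,\frac{dp}{dX}-r(X-\delta)p.
\]
The matrix $N_r$ is quadratic in $\delta$ with real coefficients, and it is given by (\ref{eq:N}) for $r=1,3$. We have
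\[
N_r(\delta)(X-\delta)^j=(j-r)(X-\delta)^{j+1}.
\]
Hence $N_r(\delta)$ is nilpotent. Its range is $\{p:p(\delta)=0\}$, which is the kernel of the row vector $v(\delta)=(1,\delta,\dots,\delta^r)$.

The next lemma uses a compactness argument of the kind applied to switched systems in \cite{mbc}.

\begin{lemma}\label{le:limit}
Let $K$ be nonempty and compact, and fix $r$ and $\nu$. Suppose that $tN_r$ has a harmonic Lyapunov matrix of degree at most $\nu$ on $K$ for arbitrarily large $t$. Then there is $\phi:K\to\R$, not identically zero, such that $\phi f$ agrees on $K$ with a harmonic polynomial for every $f\in\cP_r$.
\end{lemma}

{\bf Proof.} Normalize the Lyapunov matrices $P^{(t)}$ by $\max_K\|P^{(t)}\|=1$. Their restrictions to $K$ lie in a finite-dimensional space. Along a sequence $t\to\infty$, they therefore converge on $K$ to a matrix $P$ of the form (\ref{eq:ansatz}), which is positive semidefinite and not identically zero on $K$.

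From $N_r^*P^{(t)}N_r\leq t^{-2}P^{(t)}$ we get $N_r^*PN_r=0$, hence $PN_r=0$ on $K$. Thus $P=\phi\,v^*v$ on $K$, where $\phi\geq0$ is not identically zero. The entries of $P$ are the functions $\phi\,\bar\delta^i\delta^j$ with $0\leq i,j\leq r$.~$\Box$

\medskip
{\bf Proof of Theorem~\ref{th:main}.}

\emph{Part (a).} Let $K=\partial\widehat K$, and let $M$ be stable on $K$. The solution of $P-M^*PM=I$ is continuous and positive definite on $K$. Approximate its entries by Theorem~\ref{th:walsh}, with $L=\widehat K$, and take the Hermitian part. A sufficiently close approximation satisfies (\ref{eq:stein}).

Conversely, let $\delta_0$ and $t$ be as in the statement, and suppose that $P$ is a harmonic Lyapunov matrix for $tN_1$. Write $\|p\|_\delta^2=p^*P(\delta)p$. Since $N_1(\delta)1=-(X-\delta)$, inequality (\ref{eq:stein}) gives
\[
t\|X-\delta\|_\delta<\|1\|_\delta\qquad\forall\delta\in K.
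\]
So the real harmonic polynomial $h(\delta)=t^2\|X-\delta_0\|_\delta^2-\|1\|_\delta^2$ is negative at $\delta_0$. For $\delta\in\partial\widehat K$, however,
\[
t\|X-\delta_0\|_\delta\geq t|\delta-\delta_0|\,\|1\|_\delta-t\|X-\delta\|_\delta>\|1\|_\delta.
\]
Thus $h>0$ on $\partial\widehat K$, which contradicts the minimum principle on $\widehat K$.

\emph{Part (c).} Combine Lemma~\ref{le:limit}, for $r=3$, with Theorem~\ref{th:cubic}.

\emph{Part (b), existence of the bound.} Let $M$ be stable on $K$, of size $n$ and degree at most $k$. The operator $\mathcal S:Y\mapsto Y-M^*YM$ has an $n^2\times n^2$ matrix with entries in $\cP_{2k}$. Its determinant is $\prod_{i,j}(1-\bar\lambda_i\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $M(\delta)$. This is positive on $K$. Hence $(\det\mathcal S)\,\mathcal S^{-1}(I)$ solves (\ref{eq:stein}), and by Cramer's rule its entries belong to $\cP_{2k(n^2-1)}$. If $K$ lies on a non-resonant conic, apply Lemma~\ref{le:fischer} to each entry and take the Hermitian part.

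\emph{Part (b), converse.} Suppose that a bound exists for all $n$ and $k$, but that $K$ lies on no non-resonant conic. By (c), $K$ lies on a resonant conic. It does not lie on a line and has no isolated points, so it is Zariski dense in the complexification $C$ of this conic. In coordinates centred at the centre of the conic, $C$ has the equation
\[
u_1u_2=\mbox{constant},\qquad u_j=w-c_jz,
\]
where $\zeta=c_1/c_2\neq1$ is a root of unity. Consider the linear reflections
\[
\sigma(u_1,u_2)=(-u_2,-u_1),\qquad \tau(u_1,u_2)=(-\zeta u_2,-\zeta^{-1}u_1).
\]
They preserve $C$ and generate a finite dihedral group $G$. Moreover, $\sigma$ preserves the coordinate $z$ and $\tau$ preserves the coordinate $w$. Therefore
\begin{equation}\label{eq:bolt}
\sum_{g\in G}\det(g)\,F(gx)=0\qquad\mbox{for }F=A(z)+B(w),\ x\in C.
\end{equation}
This is the obstruction by closed ``lightning bolts'' of \cite{hs,lundberg}.

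Let $\phi$ be given by Lemma~\ref{le:limit} with $r=|G|-1$. As before, $\phi$ is the restriction of a polynomial, and the identities of that lemma extend to $C$. For all but finitely many $x\in C$, the points $gx$ are distinct. For such an $x$, choose $f\in\cP_r$ equal to $1$ at $x$ and to $0$ on the rest of its orbit. Then (\ref{eq:bolt}), applied to $\phi f$, gives $\phi(x)=0$. Hence $\phi=0$ on $C$, a contradiction.~$\Box$

\begin{remark}\rm
For the closed unit disc, part (a) applies to $M=2N_1$. This matrix comes from the stable model (\ref{eq:roesser}) with
\[
A_{11}=\begin{bmatrix}0&0\\-2&0\end{bmatrix},\
A_{12}=\begin{bmatrix}0&2\\-2&0\end{bmatrix},\
A_{21}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\
A_{22}=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
On the circle it has the harmonic Lyapunov matrix $\left[\begin{smallmatrix}1&\delta\\\bar\delta&9/8\end{smallmatrix}\right]$. It has none, of any degree, once the point $\delta=0$ is added. The passage from the circle to the disc in \cite{bhym} applies the maximum modulus principle to reciprocals of eigenvalues of a Hermitian matrix. These functions are real, and in general they are not holomorphic in $\delta$.
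\end{remark}

\begin{remark}\rm
Theorem~\ref{th:main} also holds for Hurwitz stability, with $M^*P+PM<0$ in place of the second inequality in (\ref{eq:stein}). In the existence proofs, use the operator $Y\mapsto-M^*Y-YM$. In the counterexamples, replace $tN_r$ by $(tN_r-I)(tN_r+I)^{-1}$, which is polynomial and has the same Lyapunov matrices.

For a continuous second direction, \cite[Remark~1]{bhym} takes $Q$ polynomial in $\delta/(1+\delta)$. This variable maps the extended closed right half-plane onto a closed disc. By part (a), that form is also conservative over the half-plane.
\end{remark}

\begin{remark}\rm
Isolated points must be excluded in (b) and (c). A real segment together with three non-collinear points of the open upper half-plane lies on no conic. Yet the degree is bounded on this set. Indeed, the functions $\im p(\delta)$, with $p$ real of degree at most five, vanish on the segment and take arbitrary real values at the three points.
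\end{remark}

\subsection{Extension to $n$D models}

Stability of a higher-dimensional Roesser model along one direction leads to (\ref{eq:stein}) with $\delta=(\delta_1,\dots,\delta_m)$ ranging over a product set. In this setting, \cite{bhym} replaces (\ref{eq:ansatz}) by a rational expression. The next theorem determines when the polynomial form could have been kept.

\begin{theorem}\label{th:nD}
Let $K=K_1\times\dots\times K_m$, where each $K_i\subset\C$ is nonempty and compact. The following are equivalent.
\begin{itemize}
\item[{\rm(i)}] For every polynomial matrix $M(\delta_1,\dots,\delta_m)$ that is stable on $K$, the inequalities (\ref{eq:stein}) have a solution $Q+Q^*$ with $Q$ polynomial in $\delta_1,\dots,\delta_m$.
\item[{\rm(ii)}] Each $K_i$ equals its outer boundary, and at most one $K_i$ has a disconnected complement.
\end{itemize}
\end{theorem}

{\bf Proof.} Assume (ii), and number the sets so that $\C\setminus K_i$ is connected for $i\geq2$. These $K_i$ have empty interior. By Theorem~\ref{th:walsh}, a continuous function $g$ on $K_2\times\dots\times K_m$ is a uniform limit of holomorphic polynomials, and also of antiholomorphic ones. By the same theorem, the functions $\delta_1^jg$ and $\bar\delta_1^jg$ span a dense space of continuous functions on $K$. Hence sums of a holomorphic and an antiholomorphic polynomial are dense. Statement (i) follows as in Theorem~\ref{th:main}(a).

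Assume (i). Fixing all variables but one and using Theorem~\ref{th:main}(a), we get $K_i=\partial\widehat K_i$ for all $i$. Suppose that $K_1$ and $K_2$ both have disconnected complements, and fix the other variables. After translations, $0$ lies in a bounded component of each complement. Harmonic measure then provides probability measures $\omega_i$ on $K_i$, $i=1,2$, such that $\int p\,d\omega_i=p(0)$ for every holomorphic polynomial $p$.

Choose $t$ with $t|\delta_1\delta_2|\geq1$ on $K_1\times K_2$, and consider the nilpotent matrix
\begin{equation}\label{eq:3D}
M=t\begin{bmatrix}\delta_1\\-\delta_2\end{bmatrix}\begin{bmatrix}\delta_2&\delta_1\end{bmatrix}.
\end{equation}
Let $P=Q+Q^*$ be given by (i), and let $e_1,e_2$ be the standard basis of $\C^2$. Testing (\ref{eq:stein}) on $e_1$ gives
\[
\|\delta_1e_1-\delta_2e_2\|_\delta<\frac{\|e_1\|_\delta}{t|\delta_2|}\leq\|\delta_1e_1\|_\delta.
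\]
Squaring shows that $\re(\bar\delta_1\delta_2P_{12})>0$ on $K_1\times K_2$. But $P_{12}=Q_{12}+\overline{Q_{21}}$, and
\[
\int\delta_2Q_{12}\,d\omega_2=0,\qquad\int\overline{\delta_1Q_{21}}\,d\omega_1=0.
\]
Hence $\iint\bar\delta_1\delta_2P_{12}\,d\omega_1d\omega_2=0$, a contradiction.~$\Box$

\medskip
In particular, the form (\ref{eq:ansatz}) is conservative for 3D discrete models, even when (\ref{eq:stein}) is imposed on the torus only. The matrix (\ref{eq:3D}) with $t=1$ is a counterexample.

\section{Conclusion}

For polynomial families on a compact plane set, the conjugate parameter can always be removed from the unknown $Q$ exactly when the set is its own outer boundary. If the set has no isolated points, this can be done at a degree known in advance exactly when it lies on a non-resonant conic. The underlying rigidity theorem also shows that cubic Dirichlet data characterize ellipses among bounded plane domains, whereas quadratic data do not.

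Two questions are left open. One is the rate at which the least degree grows with $t$ in Theorem~\ref{th:main}(c). The other is the description of the sets on which a rational $Q$, with free poles, can be taken of bounded order.

\begin{thebibliography}{99}

\bibitem{am} S.~S. Abhyankar and T.~T. Moh. Newton--Puiseux expansion and generalized Tschirnhausen transformation I. \emph{J. Reine Angew. Math.}, 260, 1973.

\bibitem{bhym} O.~Bachelier, D.~Henrion, N.~Yeganefar and D.~Mehdi. On the solutions to complex parameter-dependent LMIs involved in the stability analysis of 2D discrete models. arXiv:1409.4321, 2014.

\bibitem{beks} S.~R. Bell, P.~Ebenfelt, D.~Khavinson and H.~S. Shapiro. On the classical Dirichlet problem in the plane with rational data. \emph{J. Anal. Math.}, 100:157--190, 2006.

\bibitem{bliman02} P.-A. Bliman. Lyapunov equation for the stability of 2-D systems. \emph{Multidimens. Systems Signal Process.}, 13, 2002.

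\bibitem{bliman04} P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. \emph{Systems Control Lett.}, 51:165--169, 2004.

\bibitem{cs} M.~Chamberland and D.~Siegel. Polynomial solutions to Dirichlet problems. \emph{Proc. Amer. Math. Soc.}, 129:211--217, 2001.

\bibitem{chesi} G.~Chesi and R.~H. Middleton. Necessary and sufficient LMI conditions for stability and performance analysis of 2-D mixed continuous-discrete-time systems. \emph{IEEE Trans. Automat. Control}, 59, 2014.

\bibitem{gamelin} T.~W. Gamelin. \emph{Uniform Algebras}. Prentice-Hall, 1969.

\bibitem{hs} L.~J. Hansen and H.~S. Shapiro. Functional equations and harmonic extensions. \emph{Complex Variables}, 24:121--129, 1994.

\bibitem{ks} D.~Khavinson and H.~S. Shapiro. Dirichlet's problem when the data is an entire function. \emph{Bull. London Math. Soc.}, 24:456--468, 1992.

\bibitem{kst} D.~Khavinson and N.~Stylianopoulos. Recurrence relations for orthogonal polynomials and algebraicity of solutions of the Dirichlet problem. In \emph{Around the Research of Vladimir Maz'ya II}. Springer, 2010.

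\bibitem{lundberg} E.~Lundberg. Dirichlet's problem and complex lightning bolts. \emph{Comput. Methods Funct. Theory}, 9, 2009.

\bibitem{mbc} P.~Mason, U.~Boscain and Y.~Chitour. Common polynomial Lyapunov functions for linear switched systems. \emph{SIAM J. Control Optim.}, 45, 2006. arXiv:math/0403209.

\bibitem{render} H.~Render. Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions. \emph{Duke Math. J.}, 142:313--352, 2008.

\bibitem{sz} F.~Shao and W.~Zhan. Proof of the planar Khavinson--Shapiro conjecture. arXiv:2608.29909, 2026.

\bibitem{tik} A.~Tikaradze. On the Dirichlet problem in the plane with polynomial data. arXiv:2104.02007, 2021.

\bibitem{zti} X.~Zhang, P.~Tsiotras and T.~Iwasaki. Parameter-dependent Lyapunov function for exact stability analysis of single-parameter dependent LTI systems. In \emph{Proc. 42nd IEEE Conference on Decision and Control}, 2003.

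\bibitem{ellipses} \emph{A characterization of ellipses conjectured by Khavinson and Shapiro}. Preprint, arXiv:2612.47130.

\bibitem{fields} \emph{Geometric Analysis on Spaces of Harmonic Fields}. Preprint, arXiv:2612.49808, Theorem~13.1.

\end{thebibliography}

\end{document}
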